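\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Social welfare in one-sided matchings:\\ A short proof that random priority is asymptotically optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the problem of matching $n$ agents to $n$ items, without money, so as to approximately maximize social welfare. Filos-Ratsikas, Frederiksen and Zhang proved that, for unit-range and for nonnegative unit-sum valuations, \emph{random priority} has approximation ratio $\Theta(n^{-1/2})$, and that no truthful-in-expectation or ordinal mechanism does asymptotically better. We prove the whole theorem with two short, elementary lemmas. The first inspects random priority at a single round. The second gives one random instance that covers both classes of mechanisms and, up to rescaling, both normalizations. As a by-product, we show that for unit-range valuations the ratio of random priority is $(1-o(1))\sqrt{2/n}$ and that no ordinal mechanism has a better leading constant.
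\end{abstract}

\section{Introduction}\label{sec:intro}

In a one-sided matching problem, $n$ items must be given to $n$ agents, one each, and no payments are allowed. Every agent has a private numerical value for every item. A mechanism collects reports of these values and chooses a matching, possibly at random. It is \emph{truthful-in-expectation} if lying never raises an agent's expected value, and \emph{ordinal} if it uses only the rankings that the reports induce. The standard example of both is \emph{random priority} ($RP$), in which the agents take turns in a uniformly random order and each takes its favorite remaining item.

The \emph{social welfare} of a matching is the total value that the agents receive. The \emph{approximation ratio} $ar(J)$ of a mechanism $J$ is the fraction of the optimal welfare that $J$ guarantees in expectation. For the values of different agents to be comparable they must be normalized, and the usual choices are \emph{unit-range} (an agent's smallest value is $0$ and its largest is $1$) and \emph{unit-sum} (its values are nonnegative and add up to $1$). We give a short proof of the main theorem of Filos-Ratsikas, Frederiksen and Zhang \cite{FFZ:14}, stated here with the constants that our proof yields.

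\begin{theorem}\label{thm:main}
Let $n\geq 2$, and let the representation be unit-range or unit-sum. Then
\[
ar(RP)\geq \frac{1}{2\sqrt n+1},
\qquad\text{whereas}\qquad
ar(J)\leq \frac{24}{\lfloor\sqrt n\rfloor}
\]
for every mechanism $J$ that is truthful-in-expectation or ordinal. Hence $ar(RP)=\Theta(n^{-1/2})$, and random priority is optimal up to a constant factor in each of the two classes.
\end{theorem}

\noindent As in \cite{FFZ:14}, valuations have no ties. In Section~\ref{sec:ext} we observe that the same proof covers ties and $[0,1]$ valuation functions, and we find the leading constant for random priority under unit-range.

\subsection{Discussion and related work}

One-sided matching with incentives goes back to Hylland and Zeckhauser \cite{HZ:79}. The classical results, such as those of Zhou \cite{ZHOU:90} and of Bogomolnaia and Moulin \cite{BM:01}, concern Pareto efficiency and fairness. For social welfare, three earlier arguments are close to ours.

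The original proof \cite{FFZ:14} consists of nine lemmas. It reduces the analysis of random priority to profiles whose values are all near $0$ or $1$, follows the mechanism round by round on those profiles, and transfers the bound to unit-sum by a second reduction. For the upper bounds it passes to anonymous mechanisms and then treats four profiles, one for each class of mechanisms and each normalization.

Adamczyk, Sankowski and Zhang \cite{ASZ:14} independently showed that, for values in $[0,1]$, random priority has expected welfare at least $(w^*)^2/(en)$, where $w^*$ is the optimum. This gives the ratio $1/\sqrt{en}$, a better constant than that of Theorem~\ref{thm:main}. They need no reduction to extreme profiles, but they track the surviving part of the optimal matching through the whole run, using martingales, an integral estimate and Jensen's inequality. Their upper bound for truthful mechanisms uses agents all of whose values are tiny, which neither of our normalizations allows.

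Christodoulou et al.\ \cite{CFFGZZ:16} gave a short proof of an $\Omega(\sqrt n)$ bound on the price of anarchy, which generalizes the bound for truthful mechanisms. That proof is for unit-sum valuations and relies on agents being indifferent among all items but one; unit-range is discussed separately there.

Our proof differs from these in two ways. First, we do not follow random priority over time. We choose one round by the pigeonhole principle and bound the optimum from the state of the mechanism at that round. Second, we let each agent be of a ``low'' or a ``high'' type \emph{independently}. This removes the need for anonymity, and a single inequality then settles all four upper bounds, without ties and for every $n$. No reduction and no outside result is used.

Several ingredients are borrowed. From \cite{FFZ:14} come the observation that random priority has expected welfare at least $1$, and the device of a common favorite item followed by items of value about $n^{-1/2}$, whose value an agent might exaggerate. Groups of about $\sqrt n$ agents competing for one item appear in \cite{FFZ:14,ASZ:14,CFFGZZ:16}. Comparing an agent's pick with its optimal item, as long as that item is available, is common to \cite{BCK:11,FFZ:14,ASZ:14}. Our case distinction is the familiar one for greedy matchings; see \cite{AFV:26} for a recent use. Averaging over a random instance is the easy direction of Yao's principle \cite{YAO:77}. Independent low and high values have been used against ordinal mechanisms \cite{CGH:26} and mechanisms with few queries \cite{AFV:26}, and the way we balance value against probability is modeled on the equal-revenue distributions of auction theory.

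\section{Preliminaries}\label{sec:prelim}

Agents and items are both numbered $1,\ldots,n$, with $n\geq2$. A \emph{matching} $\mu$ gives item $\mu_i$ to agent $i$ and uses each item once. Agent $i$ has an injective \emph{valuation function} $u_i$ from items to nonnegative reals.\footnote{For unit-sum, nonnegativity is implicit in \cite{FFZ:14} and explicit in \cite{CFFGZZ:16}. It is needed: if two agents have values $(L+1,-L)$ and $(1,0)$ with $L>0$, then the optimum is $L+1$ and random priority obtains $1$.} Under the \emph{unit-range} representation $\min_j u_i(j)=0$ and $\max_j u_i(j)=1$, and under the \emph{unit-sum} representation $\sum_j u_i(j)=1$. In both cases,
\begin{equation}\label{eq:norm}
0\leq u_i(j)\leq 1 \quad\text{for all } j,
\qquad\text{and}\qquad
\sum_{j=1}^n u_i(j)\geq 1 .
\end{equation}

A \emph{mechanism} $J$ maps each \emph{profile} $\mathbf u=(u_1,\ldots,u_n)$ in the chosen representation to a random matching $J(\mathbf u)$. We write $(v,u_{-i})$ for $\mathbf u$ with $u_i$ replaced by $v$. The mechanism is \emph{truthful-in-expectation} if
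\[
\EE[u_i(J(v,u_{-i})_i)]\leq \EE[u_i(J(\mathbf u)_i)]
\]
for all $\mathbf u$, $i$ and $v$. It is \emph{ordinal} if the distribution of $J(\mathbf u)$ depends only on how each agent ranks the items. Let
\[
w_J(\mathbf u)=\EE\Big[\sum_{i=1}^n u_i(J(\mathbf u)_i)\Big],\qquad
w^*(\mathbf u)=\max_\mu \sum_{i=1}^n u_i(\mu_i),\qquad
ar(J)=\inf_{\mathbf u}\frac{w_J(\mathbf u)}{w^*(\mathbf u)} .
\]

\emph{Random priority} runs for $n$ rounds. In each round it serves an agent drawn uniformly from those still waiting, and gives that agent its best available item. It is clearly ordinal. It is also truthful-in-expectation, because an agent's report affects neither when it is served nor which items are available at that time.

\section{Unit-range and unit-sum valuation functions}\label{sec:main}

Theorem~\ref{thm:main} consists of the following two lemmas. We begin with the guarantee for random priority.

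\begin{lemma}\label{lem:lower}
For either representation, $ar(RP)\geq 1/(2\sqrt n+1)$.
\end{lemma}

\begin{proof}
Fix a profile $\mathbf u$ and an optimal matching $\mu$. Let $g_t$ be the expected value received in round $t$, and let $W=g_1+\cdots+g_n=w_{RP}(\mathbf u)$.

An agent served in round $t$ receives at least its $t$-th largest value. Its round is uniformly distributed, so in expectation it receives at least the average of its values, which is at least $1/n$ by \eqref{eq:norm}. Hence $W\geq1$.

Now pause the mechanism after $t$ rounds, where $0\leq t<n$, and split $w^*(\mathbf u)=\sum_i u_i(\mu_i)$ into three parts.
\begin{itemize}
\item \emph{Item $\mu_i$ is taken.} There are $t$ such agents $i$, and they contribute at most $t$.
\item \emph{Item $\mu_i$ is available and $i$ has been served.} Then $i$ could have had $\mu_i$, so it received at least $u_i(\mu_i)$. In expectation these agents contribute at most $W$.
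\item \emph{Item $\mu_i$ is available and $i$ is waiting.} Then $i$ is served next with probability at least $1/n$, in which case it receives at least $u_i(\mu_i)$. In expectation these agents contribute at most $n\,g_{t+1}$.
\end{itemize}
Therefore
\begin{equation}\label{eq:pause}
w^*(\mathbf u)\leq t+W+n\,g_{t+1}.
\end{equation}
The first $\lceil\sqrt n\,\rceil$ rounds together yield at most $W$, so $g_{t+1}\leq W/\sqrt n$ for some $t<\sqrt n$. For this $t$, Inequality~\eqref{eq:pause} and $W\geq 1$ give $w^*(\mathbf u)\leq \sqrt n+W+\sqrt n\,W\leq(2\sqrt n+1)W$. \hfill$\square$
\end{proof}

For the upper bound, each agent will have a low type and a high type with the same ranking. The high type has values at most $k$ times as large, but it is $k$ times as rare. Since a low agent can pose as a high one, high agents can contribute no more expected welfare than low agents do.

\begin{lemma}\label{lem:upper}
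For either representation, if $J$ is truthful-in-expectation or ordinal, then $ar(J)\leq 24/\lfloor\sqrt n\rfloor$.
\end{lemma}

\begin{proof}
Let $k=\lfloor\sqrt n\rfloor$. As $ar(J)\leq 1$, we may assume $k\geq2$. Let $p=1/(k+1)$, so that $kp=1-p\geq 2/3$. Give each agent $i$ a \emph{target} item $a_i\in\{1,\ldots,k\}$, in such a way that each of these $k$ items is the target of at least $k$ agents. Define the low and high valuation functions of agent $i$ by
\[
\ell_i(n)=h_i(n)=1,\qquad \ell_i(a_i)=p,\qquad h_i(a_i)=kp .
\]
On the other items, let $\ell_i$ and $h_i$ agree and take distinct values in $[0,p/n]$, one of which is $0$. These are injective unit-range functions with the following properties.
\begin{itemize}
\item[(a)] $\ell_i$ and $h_i$ induce the same ranking, and $h_i(j)\leq k\,\ell_i(j)$ for every item $j$.
\item[(b)] Every matching $\mu$ has $\sum_i\ell_i(\mu_i)\leq 2$. Indeed, item $n$ contributes $1$, the $k$ targets together at most $kp$, and the remaining items together at most $p$.
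\item[(c)] $h_i(a_i)\geq 1/3$.
\end{itemize}
For unit-sum, divide each function by the sum of its values. Before the division, $1\leq\sum_j\ell_i(j)\leq\sum_j h_i(j)\leq2$ and $h_i(a_i)\geq 2/3$, so (a), (b) and (c) still hold after it.

Draw a profile $\mathbf u$ by making each agent, independently, high ($u_i=h_i$) with probability $p$ and low ($u_i=\ell_i$) otherwise. For every $i$ and every fixed $u_{-i}$,
\[
p\,\EE[h_i(J(h_i,u_{-i})_i)]
\;\leq\;(1-p)\,\EE[\ell_i(J(h_i,u_{-i})_i)]
\;\leq\;(1-p)\,\EE[\ell_i(J(\ell_i,u_{-i})_i)] .
\]
The first step uses (a) and $kp=1-p$. The second holds by definition if $J$ is truthful-in-expectation, and it is an equality by (a) if $J$ is ordinal. Average over $u_{-i}$ and sum over $i$. By independence, the left side becomes the expected total value received by high agents. The right side becomes that received by low agents, which is at most $2$ by (b). Hence $\EE[w_J(\mathbf u)]\leq4$.

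On the other hand, each of the items $1,\ldots,k$ is the target of some high agent with probability at least $1-(1-p)^k=1-(1+1/k)^{-k}\geq1/2$. Giving each such item to one such agent shows, by (c), that $\EE[w^*(\mathbf u)]\geq k/6$. Since $ar(J)\,w^*(\mathbf u)\leq w_J(\mathbf u)$ on every profile, taking expectations gives $ar(J)\leq 24/k$. \hfill$\square$
\end{proof}

\noindent Random priority belongs to both classes, so the proof of Theorem~\ref{thm:main} is complete.

\section{Extensions and special cases}\label{sec:ext}

The first two extensions below were obtained in \cite{FFZ:14} by further reductions. Here they need no additional argument.

\subsection{Allowing ties}

The proof of Lemma~\ref{lem:lower} does not use injectivity. It applies unchanged when a served agent chooses among several best available items by any rule, provided that the next agent is drawn afresh after that choice. Lemma~\ref{lem:upper} also carries over, since a truthful-in-expectation or ordinal mechanism keeps its property when restricted to profiles without ties.

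\subsection{$[0,1]$ valuation functions}

Suppose that values lie in $[0,1]$ and that each agent's largest value is $1$, while its smallest need not be $0$. Then \eqref{eq:norm} holds, and this is all that the proof of Lemma~\ref{lem:lower} requires. Every unit-range profile is still allowed, so Lemma~\ref{lem:upper} applies too. Thus Theorem~\ref{thm:main} holds with the same constants.

\subsection{The leading constant for unit-range}

If Inequality~\eqref{eq:pause} is used in every round, it gives the correct leading constant for unit-range. The matching upper bound uses the profile of \cite[Lemma~5]{FFZ:14}, with $\sqrt{2n}$ in place of $\sqrt n$.

\begin{theorem}\label{thm:constant}
For the unit-range representation and $n\geq4$, we have $ar(RP)\geq 1/(\sqrt{n/2}+2)$, and every ordinal mechanism $J$ has $ar(J)\leq 1/\sqrt{n/2}$.
\end{theorem}

\begin{proof}
In the notation of Lemma~\ref{lem:lower}, let $x=w^*(\mathbf u)-W-1$, so that $x\leq n-2$. Since $W\geq1$, the first claim follows once we show $x\leq\sqrt{n/2}\,W$, and for this we may assume $x>0$. Under unit-range, $g_1=1$. By \eqref{eq:pause}, $n\,g_{s+2}\geq\max\{x-s,0\}$ for $s=0,\ldots,n-2$. Hence
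\[
W\;\geq\;1+\frac1n\int_0^x(x-s)\,ds\;=\;1+\frac{x^2}{2n}\;\geq\;x\sqrt{2/n},
\]
where the last step is the AM--GM inequality.

For the second claim, let $k=\lceil\sqrt{2n}\,\rceil$, which is at most $n-1$. Consider the $n$ sets consisting of $\{1\},\{1,2\},\ldots,\{1,\ldots,k\}$ and $n-k$ further copies of $\{1\}$. For each set, choose a strictly decreasing unit-range function that is within $\epsilon$ of its indicator function. Deal these $n$ functions to the agents uniformly at random. The optimal welfare is always at least $k(1-\epsilon)$. All deals induce the same rankings, so the output of $J$ is independent of the deal. Its expected welfare is therefore $1/n$ times the sum of all values of all the functions, which is at most $1+k(k-1)/(2n)+n\epsilon$. Letting $\epsilon\to0$ gives $ar(J)\leq 1/k+(k-1)/(2n)\leq\sqrt{2/n}$. \hfill$\square$
\end{proof}

It is asked in \cite{FFZ:14} whether random priority is exactly optimal among ordinal mechanisms for every $n$. Theorem~\ref{thm:constant} does not settle this, but it shows that for unit-range valuations and $n\geq 4$, the quantity $1/ar(RP)$ is within an additive $2$ of the best that an ordinal mechanism can achieve. We do not determine the leading constants for unit-sum valuations or for general truthful-in-expectation mechanisms.

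\end{document}
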